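# Learning Availability and Quality from One Uncalibrated Energy Detector: A Multi-User Restless Bandit Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the channel selection scheme of Modi, Mary and Moy, one energy detector reports both the availability of a channel and its quality. Deciding availability requires the noise level, yet the noise level is the unknown quality. We ask what learning costs when no calibration is supplied. We prove that logarithmic regret remains achievable at every primary signal-to-noise ratio (SNR), and that its optimal coefficient grows as the inverse sixth power of the SNR. For one user on restless Markov channels, we obtain the leading constant in closed form, over all adaptive policies. Channel memory helps: with $d$ power levels, it generically lowers the worst-case exponent from at least $4d-2$ to at most 6. With $U$ distributed users, the cost of rejecting a channel falls as $U^{-2}$, and this gain requires several users to sense the same suboptimal channel at once.**

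***Index Terms*—Cognitive Radio, Restless Bandit, Energy Detection, Noise Uncertainty, Hidden Markov Model.**

## I. Introduction

### A. Energy Detection and Opportunistic Spectrum Access

A secondary user (SU) looks for a channel that primary users leave vacant and that carries little interference. Modi, Mary and Moy [1] learn both properties from an energy detector. They threshold its output to obtain the state, and invert it to rate the quality.

Their threshold is tuned on each channel to reach a prescribed detection probability. This tuning depends on the power levels of the channel, which the SU is supposed to be learning. An untuned threshold does not help: for a weak primary signal, the frequency of crossings reflects the noise level and barely depends on the availability.

This raises the question studied here. *Can availability and quality be learned together from the power readings alone, and at what regret?*

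### B. Related Work

Optimal logarithmic regret was characterized in [2]–[4], and our index is of the type introduced in [4]. The restless Markov analyses of [1], [5] treat the state as observed, and their bounds worsen as the chain mixes more slowly. Sensing errors are considered in [6], [7]. In [7] the primary signal strength is unknown, but the law of a vacant channel is known. Tandra and Sahai [8] showed that noise uncertainty makes robust detection impossible below an SNR wall. In our model the noise level is constant and the state keeps changing, so the two can eventually be separated.

The closest results are statistical. Mixtures with $d$ components have minimax estimation rate $n^{-1/(4d-2)}$ [9], [10]. Our exponents for memoryless channels, and the idea of matching moments, come from that work. Abraham, Gassiat and Naulet [11] determine, up to constants, the sample complexity of a two-state hidden Markov model observed in every slot. A bandit chooses its observation times from the data, so their lower bounds do not apply directly. We also use the spectral identity behind [12]. Third moments play a similar role in multireference alignment [13].

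For several users with directly observed rewards, collisions can carry messages [14], and a single exploring user attains the optimal regret [15]. We borrow the coordination ideas of these papers. In our model, a single explorer is in general no longer optimal.

### C. Contributions

To our knowledge, the following results are new.

- We give a policy with logarithmic regret that knows neither the noise levels, the SNRs nor the mixing times.
- We determine the exact low-SNR regret constant for one user. The proof shows that no adaptive schedule extracts more information per slot, to leading order, than uninterrupted sensing.
- We show that memory changes the SNR exponent when a channel has more than two power levels.
- For $U$ users, we determine the exact constant on memoryless channels. On Markov channels we determine it up to a factor that depends only on the mean rewards.

### D. Paper Structure

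Section II states the model. Sections III and IV treat one user and several users. Section V evaluates the formulas, and Section VI concludes. All proofs are in the appendices.

## II. Model and Problem Formulation

### A. System Model

There are $U\ge1$ users and $K>U$ independent channels. Channel $i$ follows a stationary two-state Markov chain, whether or not it is sensed. It is vacant with probability $\pi_i\in(0,1)$, and its lag-one correlation is $\lambda_i\in[0,1)$.

The received power is $v_i$ when the channel is vacant and $v_i(1+\epsilon_i)$ when it is occupied, where $\epsilon_i>0$ is the primary SNR. The parameter $\theta_i=(\pi_i,\lambda_i,v_i,\epsilon_i)$ is unknown, except that both powers lie in a known interval $[v_-,v_+]\subset(0,\infty)$.

In each slot, each user senses one channel by taking $N$ independent complex Gaussian samples. Their energy is Gamma distributed, with shape $N$ and scale equal to the current power. Given the states, all readings are independent, including those of different users.

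The quality of channel $i$ is $G(v_i)$, for a known positive continuous function $G$. In [1] it is the expected regularized inverse of the detector output. The mean reward is
$$\mu_i=\mu(\theta_i)=\pi_iG(v_i).$$
We consider instances with distinct means. For the analysis, we number the channels so that $\mu_1>\dots>\mu_K$.

A user is either *active* on its channel or only *listening*. Active users sharing a channel learn that they collide. There is no other feedback. Let $\mathcal U_t$ be the set of channels with exactly one active user in slot $t$. The regret is
$$\Phi(n)=\mathbb E\sum_{t\le n}\Big(\sum_{a\le U}\mu_a-\sum_{i\in\mathcal U_t}\mu_i\Big).\tag{1}$$
Let $T^i(n)$ count the slots in which channel $i$ is sensed. For a single, always active user, $\Phi(n)=\sum_i(\mu_1-\mu_i)\mathbb ET^i(n)$, which is the quantity in Theorem 1 of [1].

A policy is *consistent* if $\Phi(n)=o(n^a)$ for every $a>0$ on every instance. The optimal coefficient of an instance is
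$$C^*=\inf_{\text{consistent policies}}\ \limsup_{n\to\infty}\frac{\Phi(n)}{\log n}.$$

### B. Information Carried by a Weak Primary Signal

The noise level and the SNR can be adjusted to fit the mean and covariance of the readings for any availability. The first statistic that reveals $\pi_i$ is therefore the skewness of the power,
$$\gamma(\pi)=\frac{2\pi-1}{\sqrt{\pi(1-\pi)}},$$
which increases with $\pi$.

For $i>U$, let $\pi_i^*=\mu_U/G(v_i)$ be the availability at which channel $i$ would become competitive. Define
$$A_i=\frac{2}{\pi_i^3(1-\pi_i)^3\,\big(\gamma(\pi_i^*)-\gamma(\pi_i)\big)^2}\quad\text{if }\pi_i^*<1,\qquad A_i=0\quad\text{otherwise}.\tag{2}$$
Put $\rho_i=\lambda_i^2/(1-\lambda_i^2)$ and $b_j(\nu)=\nu(\nu+1)\cdots(\nu+j-1)/j!$. The information in a slot with $\nu$ samples will be measured by
$$I_i(\nu)=b_3(\nu)+2\rho_i\,\nu\, b_2(\nu)+\rho_i^2\nu^3.\tag{3}$$

## III. Single-User Restless Problem without Calibration

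The policy has two integer parameters: a block length $W\ge1$ and a resolution $J\ge2$. Readings are quantized with thresholds $1/J,2/J,\dots,J$.

A *$k$-block* is the array of quantized readings taken by $k$ users on one channel in $W$ consecutive slots. It has $a_k=(J^2+1)^{kW}$ possible values, and its stationary law is denoted $P^k_\theta$.

A *record* is a sequence of $k$-blocks on one channel, whose $s$-th block is preceded by a pause of $s$ slots. If a record has $s$ blocks with empirical law $\hat P_s$, its index at level $L$ is
$$B=\sup\big\{\mu(\theta):\ s\,\mathrm{KL}(\hat P_s\|P^k_\theta)\le L+(a_k+2)\log(s+1)\big\}.\tag{4}$$
We set $\sup\emptyset=0$, and $B=\infty$ for an empty record.

Algorithm 1 is written for a working set of $U$ channels so that Section IV can reuse it. In this section $U=1$ and every $k_i=1$.

> **Algorithm 1: Self-calibrating channel selection**
>
> Start with any set $\mathcal S$ of $U$ channels. Each channel $i$ has a permanent record of $k_i$-blocks, initially empty. During pauses, use $\mathcal S$.
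>
> In epoch $r=1,2,\dots$, compute all indices at level $L_r=(r^2+r)\log2$.
>
> 1. Take a fresh record of $r^3$ 1-blocks on each channel of $\mathcal S$. Let $y$ be the smallest of their indices.
> 2. For each $i\notin\mathcal S$, extend its permanent record while its index is at least $y$ and it has fewer than $r^3$ blocks.
> 3. If one of these indices is still at least $y$, take a fresh record of $r^3$ 1-blocks on every channel. Replace $\mathcal S$ by the $U$ channels with the largest fresh indices.
> 4. Use $\mathcal S$ for $2^{r^2}$ slots.

Define
$$D_i^k(y)=\inf\big\{\mathrm{KL}(P^k_{\theta_i}\|P^k_\theta):\mu(\theta)\ge y\big\},\qquad D_i=\sup_{y<\mu_U}D_i^{k_i}(y).$$

**Theorem 1 (Logarithmic regret at every SNR).** *Let $U=1$. On every instance and for every $i>1$, we have $D_i>0$, and Algorithm 1 satisfies*
$$\limsup_{n\to\infty}\frac{\mathbb ET^i(n)}{\log n}\le\frac W{D_i}.$$

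*Proof:* See Appendix A. ∎

We now turn to weak primary signals.

**Condition 1.** *The parameters $\pi_i$, $\lambda_i$ and $v_i\in(v_-,v_+)$ are fixed. The suboptimal channels have SNR $\epsilon_i=\epsilon\to0$. The SNRs of the optimal channels are arbitrary.*

**Theorem 2 (Exact low-SNR regret).** *Let $U=1$ and assume Condition 1. Then*
$$\lim_{\epsilon\to0}\epsilon^6C^*=\sum_{i>1}\frac{(\mu_1-\mu_i)\,A_i}{\frac{N(N+1)(N+2)}6+\rho_iN^2(N+1)+\rho_i^2N^3}.\tag{5}$$
*Algorithm 1 approaches this value as $J\to\infty$ and then $W\to\infty$.*

*Proof:* This is the case $U=1$ of Theorem 5. See Appendices B and C. ∎

Formula (5) separates the two criteria of [1]. A channel whose quality alone rules it out, meaning $G(v_i)\le\mu_1$, contributes nothing at this order. Every other channel must be rejected on availability, which takes order $\epsilon^{-6}\log n$ slots. Slow channels are cheaper to reject: their contribution is of order $(1-\lambda_i)^2$ as $\lambda_i\to1$.

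Memory has a stronger effect when the primary network uses several power levels. For the next theorem, let each channel be a stationary, irreducible and aperiodic chain on $d$ states, with $d$ known. The states have distinct powers in $[v_-,v_+]$, and the lowest one is the vacant state. The index (4) and the notion of consistency now refer to this class.

Write the power of channel $i$ as $v_i(1+\epsilon x(t))$, where $x(t)$ is a fixed chain with levels $0=x_1<\dots<x_d$. Let
$$\mathsf M=\big(\mathbb E[x(0)x(s+t)]\big)_{0\le s,t<d}.\tag{6}$$

**Theorem 3 (Memory changes the exponent).** *Let $U=1$, $i>1$, $v_i\in(v_-,v_+)$ and $\epsilon\to0$.*

*(a) For almost every transition matrix and choice of levels, $\mathsf M$ is invertible. In that case Algorithm 1, with $W\ge2d-1$ and $J$ large enough, has $\limsup_n\mathbb ET^i(n)/\log n=O(\epsilon^{-6})$.*

*(b) If $x(t)$ is i.i.d., there is $\pi^+>\pi_i$, depending only on its law, with the following property. Whenever $\pi_i^*<\pi^+$, every consistent policy has $\liminf_n\mathbb ET^i(n)/\log n=\Omega(\epsilon^{-(4d-2)})$.*

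*Proof:* See Appendix D. ∎

## IV. Distributed Multi-User Sensing and Access Policy

We return to two-state channels. Since $I_i$ is cubic, $k$ users sensing the same slots gather about $k^3$ times the information of one user. Suppose that the users on the $k$ weakest optimal channels move to channel $i$, one active and the others listening. The regret per slot is then
$$c_i(k)=\mu_{U-k+1}+\dots+\mu_U-\mu_i,$$
which grows at most linearly in $k$. Algorithm 2 exploits this without a control channel or preassigned identities.

> **Algorithm 2: Distributed self-calibrating policy**
>
> *Labels* (as in [15]). Fix $U$ channels as seats and one other channel as a spare. Repeat the following round.
> - Labelled users occupy their seats, and unlabelled users try uniformly random seats. A user who is alone takes the seat number as its label.
> - For $U$ further slots, all unlabelled users occupy the spare, and user $j$ visits it in the $j$-th slot.
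> - A labelled user that meets no collision on the spare stops repeating.
>
> *Messages.* User $j$ occupies the $j$-th channel of $\mathcal S$. To send a value $z\in\{1,\dots,Z\}$, it collides with the receiver in slot $z$ of a scheduled window of $Z$ slots.
>
> *Learning.* Run Algorithm 1.
> - In step 1, each user records its own channel and sends the histogram to the others.
> - In step 2, each block is taken by the $k_i$ users with the smallest step-1 indices. Each then sends its part of the block to the others.
> - In step 3, user 1 takes the records and sends the histograms.

Labelling ends simultaneously for all users, after a time with finite expectation. From then on all users share the same data, so they follow the same schedule.

**Theorem 4 (Regret of the distributed policy).** *For any group sizes $k_i\in\{1,\dots,U\}$ and on every instance, Algorithm 2 satisfies*
$$\limsup_{n\to\infty}\frac{\Phi(n)}{\log n}\le\sum_{i>U}\frac{Wc_i(k_i)+2U(U-1)\mu_1}{D_i}<\infty.\tag{7}$$

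*Proof:* See Appendix A. ∎

For the converse, define
$$I_i(\nu,\bar\nu)=b_3(\nu)+\rho_i\big(\nu\, b_2(\bar\nu)+\bar\nu\, b_2(\nu)\big)+\rho_i^2\,\nu\,\bar\nu^2,$$
so that $I_i(\nu,\nu)=I_i(\nu)$.

**Theorem 5 (Low-SNR regret of $U$ users).** *Under Condition 1,*
$$\sum_{i>U}A_i\min_{1\le k\le U}\frac{c_i(k)}{I_i(kN,UN)}\le\liminf_{\epsilon\to0}\epsilon^6C^*\le\limsup_{\epsilon\to0}\epsilon^6C^*\le\sum_{i>U}A_i\min_{1\le k\le U}\frac{c_i(k)}{I_i(kN)}.\tag{8}$$
*The lower bound holds even for a central controller that sees all raw samples. If $\lambda_i=0$ for all $i>U$, the bounds coincide:*
$$\lim_{\epsilon\to0}\epsilon^6C^*=\sum_{i>U}A_i\min_{1\le k\le U}\frac{c_i(k)}{\binom{kN+2}3}.\tag{9}$$
*For policies in which at most one user senses channel $i$ at a time, the $i$-th term of the lower bound can be replaced by $A_i(\mu_U-\mu_i)/I_i(N)$.*

*Proof:* See Appendices B and C. ∎

We have $k(\mu_U-\mu_i)\le c_i(k)\le k\mu_1$, and $I_i(kN,UN)/k$ increases with $k$. Both minima in (8) therefore lie between
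$$(\mu_U-\mu_i)\frac{U}{I_i(UN)}\qquad\text{and}\qquad\mu_1\frac{U}{I_i(UN)}.$$
So the cost of rejecting a channel scales as $U^{-2}$. The choice $k_i=U$ achieves this order with no knowledge of the instance. By the last statement of the theorem, exploring with one user at a time gives no such gain.

## V. Numerical Analysis

The figures below are evaluations of the formulas, not simulations. We take $N=10$, with the availabilities, qualities and channel numbers of Table II in [1], and set $\mu_i=\pi_iG_i$. Those channels are memoryless.

### A. Single-user case

Channel 6 has $\pi=0.4$, $\pi^*\approx0.741$ and $A\approx63.8$. To leading order, it must be sensed in $0.29\,\epsilon^{-6}\log n$ slots. With the same availability, the coefficient falls to $0.091$ for $\lambda=0.5$ and to $0.0028$ for $\lambda=0.9$.

### B. Multi-user case

For $U=4$, the table lists $10^4\,c_i(k)/I_i(kN)$, with the minimum in bold.

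| Channel | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| 8 | **0.30** | 3.04 | 2.07 | 1.41 |
| 6 | 4.36 | 3.62 | 2.25 | **1.49** |
| 7 | 12.82 | 4.83 | 2.63 | **1.65** |

The nearly optimal channel 8 should be explored by one user. The poorer channels 6 and 7 should be explored by all four together.

## VI. Conclusion

One uncalibrated energy detector suffices to learn both availability and quality with logarithmic regret. At low SNR the cost is set by the skewness of the received power. Channel memory and simultaneous sensing both reduce it.

The limits are taken with $n\to\infty$ first and $\epsilon\to0$ second. They assume Gaussian signals, a constant noise level and conditionally independent readings. For several users on channels with memory, the two sides of (8) need not coincide, and the exact constant remains open.

## Appendix A: Proof of Theorems 1 and 4

We allow $d$ states per channel and assume $J\ge d$. The quantizer then has at least $2d$ cells.

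**Identifiability.** We claim that $D^k_i(y)>0$ for every $y>\mu_i$. Otherwise, there is a sequence $\theta$ with $\mu(\theta)\ge y$ and $P^k_\theta\to P^k_{\theta_i}$. Along a subsequence, its ordered powers and stationary masses converge. The limiting law of the power gives the same cell probabilities as the true law.

The difference of the two densities of a single reading has the form
$$z^{N-1}\sum_{q\le2d}\alpha_qe^{-z/w_q}.$$
It integrates to zero on each cell, so it has at least $2d$ positive zeros. A nonzero sum of at most $2d$ real exponentials has at most $2d-1$ zeros. The two power laws are therefore equal. The true law has $d$ distinct atoms, so $\mu(\theta)\to\mu_i$, a contradiction.

**Concentration.** Each pause begins at a stopping time. By geometric ergodicity, the conditional law of the $s$-th block of a record is at most $(1+C\varrho^s)P^k_{\theta_i}$, for some $\varrho<1$. The product of these factors is a finite constant $C_0$. The method of types [16, Thm. 11.4.1] then gives, for any set $\mathcal E$ of laws,
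$$\mathbb P(\text{the record reaches length }s,\ \hat P_s\in\mathcal E)\le C_0(s+1)^{a_k}\exp\Big(-s\inf_{Q\in\mathcal E}\mathrm{KL}(Q\|P^k_{\theta_i})\Big).\tag{10}$$
Summing over $s$ in (4) yields
$$\mathbb P(B<\mu_i\text{ at some length }s)\le C_0e^{-L}.\tag{11}$$

Since the power range is compact, the entries of $P^k_\theta$ are bounded below uniformly in $\theta$. Hence $\mathrm{KL}(Q\|P^k_\theta)$ is continuous in $Q$, uniformly in $\theta$. For each $0<\kappa<D_i^k(y)$, there is thus a neighborhood $\mathcal N$ of $P^k_{\theta_i}$ such that
$$\hat P_s\in\mathcal N\ \text{ and }\ s\kappa>L+(a_k+2)\log(s+1)\quad\Longrightarrow\quad B\le y.\tag{12}$$
By (10), the record reaches length $s$ with $\hat P_s\notin\mathcal N$ with probability at most $Ce^{-cs}$.

**Good epochs.** Fix $\delta>0$ smaller than every gap between means. Call epoch $r$ *good* if both of the following hold:

- Every index computed in it is at least the true mean.
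- Every index computed from $r^3$ blocks is at most the true mean plus $\delta$.

Since $L_r=o(r^3)$, relations (11) and (12) show that epoch $r$ is not good with probability $O(2^{-r^2-r})$.

Consider a good epoch. If $\mathcal S$ is optimal at its start, then $y\ge\mu_U$ and step 3 is skipped. If not, then $y\le\mu_{U+1}+\delta<\mu_U$, while some missing optimal channel has index at least $\mu_U$. Step 3 then runs and selects the optimal set. In both cases step 4 uses the optimal set.

**Regret.** Step 4 has total expected cost $O(\sum_r2^{-r})$. Steps 1–3, including pauses and messages, last a number of slots polynomial in $r$. Their total expected cost is therefore finite over the epochs $r$ for which $r-1$ or $r$ is not good.

In every other epoch $r\ge2$, a block is added on channel $i>U$ only when its index is at least $\mu_U$. An epoch begun by time $n$ has $r\le1+\sqrt{\log_2n}$, so $L_r\le(1+o(1))\log n$. Apply (12) with $y<\mu_U$. For every $0<\kappa<D_i$, the expected number of these blocks is at most $(1+o(1))\log n/\kappa$. Each block takes $W$ slots, which proves Theorem 1.

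In a good epoch the step-1 indices order $\mathcal S$ correctly, so a block costs $Wc_i(k_i)$. It is followed by at most $U(U-1)$ messages, each costing at most $2\mu_1$. The step-1 messages cost $O(\sqrt{\log n})$ in total. This proves (7). ∎

## Appendix B: Proof of the Lower Bounds in Theorems 2 and 5

**Likelihood expansion.** Let $X$ be the energy of $\nu$ samples. The likelihood ratio of the raw samples at power $1+u$ against power $1$ is
$$R_u(X)=(1+u)^{-\nu}e^{uX/(1+u)}=\sum_{j\ge0}u^j\ell_j(X),$$
where the series holds for $|u|<1$. The $\ell_j$ are Laguerre polynomials up to sign, and $\ell_0=1$.

Write $\mathbb E_u$ for expectation at power $1+u$. Direct integration gives $\mathbb E_0R_uR_{u'}=(1-uu')^{-\nu}$ near the origin. Comparing coefficients,
$$\mathbb E_0\,\ell_j\ell_{j'}=b_j(\nu)\mathbf 1_{j=j'},\qquad\mathbb E_u\,\ell_j=b_j(\nu)u^j.\tag{13}$$
The second identity holds for all $u>-1$, because both sides are polynomials in $u$.

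**The alternative instance.** Fix $i>U$ with $\pi_i^*<1$, and drop the index $i$ from $\pi$, $\lambda$ and $\rho$. Normalize the mean power of this channel to 1. Its power is then $1+hx_t$, where $x_t$ is the standardized occupancy indicator and
$$h=\frac{\epsilon\sqrt{\pi(1-\pi)}}{1+(1-\pi)\epsilon}.$$
With $\gamma=\gamma(\pi)$, we have $x_t^2=1+\gamma x_t$ and $\mathbb E[x_{t+1}\mid x_t]=\lambda x_t$.

Fix $\pi'$ slightly above $\pi_i^*$, and put $\gamma'=\gamma(\pi')$. In the alternative instance, channel $i$ has power $1+hx'_t$, where $x'$ is the standardized occupancy indicator of the chain $(\pi',\lambda)$. The other channels are unchanged. The new mean reward tends to $\pi'G(v_i)>\mu_U$. For small $\epsilon$, this is a valid instance in which channel $i$ is optimal.

Let $T=T^i(n)$, and let $\mathcal D_n$ be the divergence from the true law of all observations to the alternative law. Consistency gives $\mathbb ET=o(n^a)$ and $n-\mathbb E'T=o(n^a)$ for every $a>0$. Data processing on the event $\{T\le n/2\}$ yields
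$$\mathcal D_n\ge(1-o(1))\log n.\tag{14}$$

**Error estimates under adaptive sensing.** Let $\mathcal F_t$ contain the policy's randomness and all observations up to slot $t$. The number $k_t$ of users sensing channel $i$ is $\mathcal F_{t-1}$-measurable. Put $\nu_t=k_tN$, and let $\bar\nu$ be an upper bound on $\nu_t$. Evaluate $R_u$ and $\ell_j$ at the pooled energy $X_t$, with shape $\nu_t$. When $k_t=0$, take $R_u=1$ and $\ell_j=0$ for $j\ge1$.

For a random sequence $Y$, write $Y=\mathcal O(h^j)$ if, for every $p\ge1$ and all small enough $h$,
$$\mathbb E\sum_{t\le n}|Y_t|^p\le C_p\,h^{jp}\,\mathbb ET,$$
with constants independent of $n$ and of the policy. Orders add under products, by Cauchy–Schwarz. They are preserved under multiplication by bounded sequences. By Young's convolution inequality, they are also preserved by the filter
$$(\mathcal LY)_t=\sum_{s<t}\lambda^{t-s}Y_s.$$

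Given $\mathcal F_{t-1}$, the energy $X_t$ has a uniformly bounded exponential moment. Hence $\ell_j=\mathcal O(1)$ for $j\ge1$. For $|u|\le Ch$, the Taylor remainder of $R_u$ after degree $j$ is at most $Ch^{j+1}(1+X_t)^{j+1}e^{ChX_t}$, and it vanishes when $k_t=0$. It is therefore $\mathcal O(h^{j+1})$.

**Expansion of the filter.** Since $x$ takes two values, $R_{hx}=f+gx$, where $f$ and $g$ are the stationary averages of $R_{hx}$ and $xR_{hx}$. Thus
$$f=1+h^2\ell_2+\gamma h^3\ell_3+\mathcal O(h^4),\qquad g=h\ell_1+\gamma h^2\ell_2+\mathcal O(h^3).$$
Let $m_t=\mathbb E[x_t\mid\mathcal F_{t-1}]$, which is bounded. The predictive likelihood ratio against power 1 is $p_t=f_t+g_tm_t$. Bayes' rule gives
$$m_1=0,\qquad m_{t+1}=\lambda(m_t+\xi_t),\qquad\xi=\frac{g\,(1+\gamma m-m^2)}p.$$

The ratio $p_t$ is an average of values $R_{hx}$, so $|\log p_t|\le Ch(1+X_t)\mathbf 1_{k_t>0}$. Hence $1/p-1=\mathcal O(h)$, $\xi=\mathcal O(h)$ and $m=\mathcal L\xi=\mathcal O(h)$. This in turn gives $p-1=\mathcal O(h^2)$ and $1/p-1=\mathcal O(h^2)$. Consequently,
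$$\xi=h\ell_1+\gamma(h^2\ell_2+h\ell_1m)+\mathcal O(h^3).$$
Set $Z=\mathcal L\ell_1$ and $Q=\mathcal L(\ell_2+\ell_1Z)$. Applying $\mathcal L$ gives first $m=hZ+\mathcal O(h^2)$, and then $m=hZ+\gamma h^2Q+\mathcal O(h^3)$. Therefore
$$p=1+h^2(\ell_2+\ell_1Z)+\gamma h^3V+\mathcal O(h^4),\qquad V=\ell_3+\ell_2Z+\ell_1Q.\tag{15}$$
This derivation uses only the recursion and the moment bounds on $X_t$. Under the true law, it thus applies equally to the alternative's ratio $p'$, with $\gamma'$ in place of $\gamma$ and the same $Z$, $Q$ and $V$.

**The divergence.** We have $\mathbb E[p'_t/p_t\mid\mathcal F_{t-1}]=1$, and $z-1-\log z\le\frac12(z-1)^2\max(1,1/z)$ for $z>0$. Using (15),
$$\mathcal D_n=\mathbb E\sum_{t\le n}\log\frac{p_t}{p'_t}\le\mathbb E\sum_{t\le n}\frac{(p_t-p'_t)^2}{2p_t\min(p_t,p'_t)}=\frac{(\gamma-\gamma')^2h^6}2\,\mathbb E\sum_{t\le n}\frac{V_t^2}{p_t}+O(h^7)\,\mathbb ET.$$
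Dividing by $p_t$ turns the conditional expectation into $\mathbb E_0$. Since $Z_t$ and $Q_t$ are $\mathcal F_{t-1}$-measurable, (13) gives
$$\mathbb E[V_t^2/p_t\mid\mathcal F_{t-1}]=b_3(\nu_t)+b_2(\nu_t)Z_t^2+\nu_tQ_t^2.\tag{16}$$

A policy may try to sense when $Z^2$ or $Q^2$ is large. However, their totals over *all* slots are limited by the amount of sensing. Square the recursions
$$Z_{t+1}=\lambda(Z_t+\ell_1),\qquad Q_{t+1}=\lambda(Q_t+\ell_2+\ell_1Z_t).$$
Insert the factor $1/p_t$, at a total error of $O(h)\mathbb ET$, and apply (13). Summing over $t\le n$ and using $Z_1=Q_1=0$, we obtain
$$\mathbb E\sum_tZ_t^2\le\rho\,\mathbb E\sum_t\nu_t+O(h)\,\mathbb ET,$$
$$\mathbb E\sum_tQ_t^2\le\rho\,\mathbb E\sum_t\big(b_2(\nu_t)+\bar\nu Z_t^2\big)+O(h)\,\mathbb ET.$$
In (16), bound the coefficients of $Z_t^2$ and $Q_t^2$ by $b_2(\bar\nu)$ and $\bar\nu$, and substitute these two inequalities. Since $I_i(\nu_t,\bar\nu)\ge1$ in every sensed slot,
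$$\mathcal D_n\le(1+O(h))\,\frac{(\gamma-\gamma')^2h^6}2\ \mathbb E\sum_{t\le n}I_i(\nu_t,\bar\nu).\tag{17}$$

**Conclusion.** Suppose that $k^i$ users sense each suboptimal channel $i$ in some slot. The sum of the $k$ smallest optimal means is superadditive in $k$. The regret of that slot is therefore at least $\sum_{i>U}c_i(k^i)$, with $c_i(0)=0$.

Combine this with (14) and (17) for each $i$ with $\pi_i^*<1$, taking $\bar\nu=UN$. Let $n\to\infty$, then $\epsilon\to0$, then $\pi'\downarrow\pi_i^*$. As $h^6\sim\epsilon^6\pi^3(1-\pi)^3$, this gives the lower bound in (8). If $k_t\le1$ throughout, taking $\bar\nu=N$ gives the last statement of Theorem 5. ∎

## Appendix C: Proof of the Upper Bounds in Theorems 2 and 5

We bound $D_i$ from below. The first two steps allow $d$ states with $\mathsf M$ invertible, and assume $W\ge2d-1$. This covers all two-state channels, for which $\det\mathsf M=\pi(1-\pi)^3(1-\lambda)^2>0$.

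Normalize $v_i=1$, and write the powers in a block as $1+u_1,\dots,1+u_W$. The vector $u$ ranges over a compact cube containing 0, on which $|u_t|\le\bar u$. Put $k=k_i$ and $b_j=b_j(kN)$.

**Step 1: Estimating moments from quantized readings.** For a multi-index $\alpha$ with $|\alpha|\le3$, let
$$b_\alpha=\prod_tb_{\alpha_t},\qquad\psi_\alpha=b_\alpha^{-1}\prod_t\ell_{\alpha_t}(X_t).$$
By (13), $\mathbb E_u\psi_\alpha=u^\alpha$ and $\mathbb E_0\psi_\alpha\psi_\beta=\mathbf 1_{\alpha=\beta}/b_\alpha$.

Replace each reading by the left endpoint of its cell. By dominated convergence, the resulting functions tend to $\psi_\alpha$ in $L^2(\mathbb P_0)$ as $J\to\infty$, and their expectations tend to $u^\alpha$ in $C^4$ on the cube. The matrix of their Taylor coefficients of degree at most 3 thus tends to the identity. Inverting it gives functions $\phi_\alpha$ of the quantized block such that
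$$|\mathbb E_u\phi_\alpha-u^\alpha|\le\eta_J\sum_tu_t^4,\qquad\eta_J\to0,\qquad\phi_\alpha\to\psi_\alpha\ \text{in }L^2(\mathbb P_0).\tag{18}$$
Fix $J$ with $W\eta_J\max(\bar u,\bar u^2)\le1/2$.

**Step 2: Close alternatives cannot degenerate.** Fix $y\in(\mu_i,\mu_U)$. Take any sequence $\epsilon\to0$ and parameters $\theta'$ with
$$\mu(\theta')\ge y,\qquad\mathrm{KL}(P^k_{\theta_i}\|P^k_{\theta'})=O(\epsilon^6).$$
Pinsker's inequality gives $\mathbb E'\phi_\alpha=\mathbb E\phi_\alpha+O(\epsilon^3)$.

Applying (18) to $u_1^2$ and using stationarity gives $\mathbb E'u_1^2=O(\epsilon^2)$. The vacancy probability $\pi'$ is at least $y/\max G$, so the lowest level of $u_1$ is $O(\epsilon)$. By continuity of $G$,
$$\liminf\pi'\ge y/G(v_i)>\pi_i.\tag{19}$$
All negative levels are then $O(\epsilon)$, so (18) applied to $u_1^3$ gives $\mathbb E'|u_1|^3=O(\epsilon^3)$. The remainders in (18) therefore have expectation $O(\epsilon^3)$. Hence the moments of $x'=u/\epsilon$ of orders 1 and 2 converge to those of $x$, and $\|x'\|_3$ stays bounded.

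For any stationary chain with state $S(t)$, the Markov property factors (6) as
$$\mathsf M=\mathsf F\mathsf G,\qquad\mathsf F_{sq}=\mathbb E\big[x(0)\mathbf 1_{S(s)=q}\big],\quad\mathsf G_{qt}=\mathbb E[x(t)\mid S(0)=q].\tag{20}$$
By Hölder's inequality, a state of mass $w$ contributes a rank-one matrix with entries at most $w^{1/3}\|x\|_3^2$ in absolute value.

If a mass of the alternative tended to zero along a subsequence, $\mathsf M$ would be a limit of matrices of rank at most $d-1$. This is impossible. So all masses are bounded below, all levels of $u$ are $O(\epsilon)$, and the remainders in (18) are $O(\epsilon^4)$. Along a subsequence, $x'$ converges to a stationary $d$-state chain with positive masses and the same first two moments as $x$ within the block.

**Step 3: The constant for two states.** The limit chain has variance $\pi(1-\pi)$, correlation $\lambda$, and vacancy probability $\pi'\in[y/G(v_i),1)$. In particular, no such sequence exists when $y\ge G(v_i)$.

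A standardized two-state chain satisfies $x^2=1+\gamma x$. For $t_1\le t_2\le t_3$, its third moments are therefore $\gamma\lambda^{t_3-t_1}$. Let $w(\alpha)$ be the distance between the first and last slots in the support of $\alpha$. With the convention $0^0=1$, set
$$\phi=\sum_{|\alpha|=3}b_\alpha\lambda^{w(\alpha)}\phi_\alpha,\qquad H_W=\sum_{|\alpha|=3}b_\alpha\lambda^{2w(\alpha)}.$$
Because the first two moments agree in the limit,
$$\mathbb E'\phi-\mathbb E\phi=\epsilon^3\big(\pi(1-\pi)\big)^{3/2}\big(\gamma(\pi')-\gamma(\pi)\big)H_W+o(\epsilon^3).$$
Both block laws tend to the constant-power law $P_0$, which has full support. Expanding the divergence and applying Cauchy–Schwarz,
$$\mathrm{KL}(P^k_{\theta_i}\|P^k_{\theta'})=\big(\tfrac12+o(1)\big)\sum\frac{(P^k_{\theta_i}-P^k_{\theta'})^2}{P_0}\ge\big(\tfrac12+o(1)\big)\frac{(\mathbb E'\phi-\mathbb E\phi)^2}{\mathbb E_0\phi^2}.$$
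Apply this to near-minimizers of $D_i^k(y)$, along any sequence on which $\epsilon^{-6}D_i^k(y)$ is bounded. Use the monotonicity of $\gamma$ and let $y\uparrow\mu_U$. We obtain
$$\limsup_{\epsilon\to0}\frac{\epsilon^6}{D_i}\le\frac{A_i\,\mathbb E_0\phi^2}{H_W^2}.\tag{21}$$
This includes the case $\pi_i^*\ge1$, since $\gamma(\pi')\to\infty$ as $\pi'\to1$.

As $J\to\infty$, we have $\mathbb E_0\phi^2\to H_W$. Sorting the multi-indices by whether they involve one, two or three slots gives
$$H_W/W\to b_3+2\rho\, b_1b_2+\rho^2b_1^3=I_i(kN)\qquad\text{as }W\to\infty.$$
Insert (21) into (7), choose each $k_i$ optimally, and let $J\to\infty$ and then $W\to\infty$. This proves the upper bound in (8). ∎

## Appendix D: Proof of Theorem 3

**(a)** The determinant of $\mathsf M$ is a rational function of the transition matrix and the levels. Consider the cyclic chain, with levels whose discrete Fourier coefficients $\hat x_j$ are all nonzero. Then
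$$\mathsf M_{st}=\sum_j|\hat x_j|^2\omega^{j(s+t)},$$
where $\omega$ is a primitive $d$-th root of unity. This matrix is invertible. The rational function is thus not identically zero, and so it is nonzero almost everywhere.

Now let $\mathsf M$ be invertible, and fix $y\in(\mu_i,\mu_1)$. By Appendix A, it suffices to prove $D_i^1(y)=\Omega(\epsilon^6)$. If this fails, some sequence of alternatives with $\mu(\theta')\ge y$ has divergence $o(\epsilon^6)$. Steps 1 and 2 of Appendix C apply, and Pinsker's inequality now gives an error $o(\epsilon^3)$. The limit chain therefore matches all moments of $x$ of order at most 3 within the block.

Let $\mathsf M_3=(\mathbb E[x(0)x(s)x(s+t)])_{0\le s,t<d}$, and let $\mathsf X$ be the diagonal matrix of levels. In the notation of (20), $\mathsf M_3=\mathsf F\mathsf X\mathsf G$, and both $\mathsf F$ and $\mathsf G$ are invertible. Hence, for every $j\ge0$,
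$$\mathbb E\,x(0)^{j+2}=(\mathsf F\mathsf X^j\mathsf G)_{00}=\big(\mathsf M(\mathsf M^{-1}\mathsf M_3)^j\big)_{00}.$$
The same identity holds for the limit chain. The two bounded chains thus share all marginal moments, and so they have the same marginal law. That law has $d$ distinct atoms, so the limiting vacancy probability equals $\pi_i$. This contradicts (19).

**(b)** Let $w_1,\dots,w_d$ be the masses of the levels, with $w_1=\pi_i$. The map from masses and levels to the moments of orders $0,\dots,2d-1$ is a local diffeomorphism. Indeed, its Jacobian is a confluent Vandermonde matrix with columns scaled by nonzero numbers. Vary the moment of order $2d-1$ at unit speed, holding the others fixed.

Let $F$ be the polynomial of degree at most $2d-1$ with $F(x_q)=\mathbf 1_{q=1}$ and $F'(x_q)=0$ for all $q$. Its derivative vanishes at the $d$ levels and, by Rolle's theorem, at $d-2$ further points. Since $F$ is not constant, its degree is exactly $2d-1$.

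Differentiating $\sum_qw_qF(x_q)$ along the variation shows that the initial derivative of $w_1$ is the leading coefficient of $F$, which is nonzero. There is therefore a $d$-point law with the same moments up to order $2d-2$ whose lowest atom has mass $\pi^+>\pi_i$.

Use this law for an i.i.d. alternative on channel $i$. If $\pi_i^*<\pi^+$, the channel becomes optimal for small $\epsilon$, so (14) holds. The Taylor expansions of the two likelihood ratios agree up to degree $2d-2$. In the notation of Appendix B, this means $p-p'=\mathcal O(\epsilon^{2d-1})$. Hence $\mathcal D_n\le C\epsilon^{4d-2}\,\mathbb ET^i(n)$, and the claim follows. ∎

## References

[1] N. Modi, P. Mary and C. Moy, "QoS driven channel selection algorithm for cognitive radio network: Multi-user multi-armed bandit approach," *IEEE Trans. Cogn. Commun. Netw.*, 2017.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

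[3] V. Anantharam, P. Varaiya and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays," Parts I and II, *IEEE Trans. Autom. Control*, vol. 32, 1987.

[4] A. N. Burnetas and M. N. Katehakis, "Optimal adaptive policies for sequential allocation problems," *Adv. Appl. Math.*, vol. 17, 1996.

[5] C. Tekin and M. Liu, "Online learning of rested and restless bandits," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[6] Z. Zhang, H. Jiang, P. Tan and J. Slevinsky, "Channel exploration and exploitation with imperfect spectrum sensing in cognitive radio networks," arXiv:1201.4214, 2012.

[7] J. Unnikrishnan and V. V. Veeravalli, "Algorithms for dynamic spectrum access with learning for cognitive radio," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[8] R. Tandra and A. Sahai, "SNR walls for signal detection," *IEEE J. Sel. Topics Signal Process.*, vol. 2, 2008.

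[9] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.*, vol. 46, 2018.

[10] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[11] K. Abraham, E. Gassiat and Z. Naulet, "Fundamental limits for learning hidden Markov model parameters," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[12] D. Hsu, S. M. Kakade and T. Zhang, "A spectral algorithm for learning hidden Markov models," *J. Comput. Syst. Sci.*, vol. 78, 2012.

[13] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet and A. Singer, "The sample complexity of multireference alignment," *SIAM J. Math. Data Sci.*, vol. 1, 2019.

[14] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *Proc. NeurIPS*, 2019.

[15] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra and A. Russo, "Optimal algorithms for multiplayer multi-armed bandits," in *Proc. AISTATS*, 2020.

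[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
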